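\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{charter}

\newcommand{\ncgmf}{\textsc{nc-gmf}}
\newcommand{\ftp}{\textsc{ftp}}
\newcommand{\dm}{\textsc{dm}}
\newcommand{\RBF}{\textsc{rbf}}
\newcommand{\MRBF}{\textsc{mrbf}}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\title{The Price of Configuration Changes in the Fixed-Priority Scheduling of Non-Cyclic Generalized Multiframe Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

We study the Non-Cyclic Generalized Multiframe (\ncgmf) tasks of Moyo et al.~\cite{moyo} on one preemptive processor. Berten and Goossens~\cite{BG} identified their worst-case release times under fixed priorities. Since this leaves the sequence of job types undetermined, they bounded all sequences by one function, the \MRBF, and obtained a sufficient pseudo-polynomial test. Guan et al.~\cite{guan} proved that this kind of test has speedup factor $2$ for the more general digraph tasks. Stigge and Yi~\cite{SY} gave an exact test, which explores a number of sequences that grows with the numerical parameters.

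A task set consists of tasks $\tau_1,\dots,\tau_M$, and $\tau_i$ has $N_i$ \emph{configurations} $(C_i^k,D_i^k,T_i^k)$ of positive numbers. Each job may take any configuration $k$ of its task. It then requires $C_i^k$ units of work within $D_i^k$ time units, and the next job of the task is released at least $T_i^k$ later. Deadlines are \emph{constrained} if $D_i^k\le T_i^k$ and \emph{implicit} if $D_i^k=T_i^k$. A processor of speed $s$ performs $s$ units of work per time unit. Under Fixed Task Priority (\ftp) scheduling, a smaller index means a higher priority. We also consider priorities attached to configurations, in particular the Deadline Monotonic (\dm) order, which favors the smaller $D_i^k$.

Keeping one configuration of each task gives an ordinary sporadic task set, which we call a \emph{projection}. Checking the projections is not enough, because a change of configuration can itself cause a deadline miss~\cite{TBW,davis}. For instance, let $\tau_1$ have configurations $(2,3,3)$ and $(4,6,6)$, and let $\tau_2=(2,6,6)$. Both projections are schedulable. But if $\tau_1$ uses its two configurations one after the other, $\tau_2$ misses its deadline at every speed below $4/3$. We ask how much of the worst case is due to such changes: \emph{how much speed can they cost, and how many of them does a deadline miss need?}

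The closest result on speed is the utilization bound $2-\sqrt2$ of Abdelzaher et al.~\cite{ASL}, established for multi-mode tasks by Huang and Chen~\cite{HC} and by Chen et al.~\cite{k2q}. For implicit deadlines and schedulable projections, it shows that speed $1+1/\sqrt2\approx1.707$ suffices for \dm. It gives no lower bound for our question, since its extremal task sets need not have schedulable projections.

\medskip
\noindent\textbf{This research.} We prove two results.

(i) The price of configuration changes is
\[
s^*\equals\frac{10+2\sqrt7}{9}\approx1.699 .
\]
If deadlines are constrained and every projection is schedulable with some fixed priorities, then \dm{} at speed $s^*$ tolerates arbitrary changes. Below $s^*$, every assignment of distinct priorities to configurations can fail, even with harmonic separations. The upper bound is only slightly better than $1.707$, but it is exact, and it shows that changes alone can cause nearly all of that loss. Under \ftp, $s^*$ is also the exact factor for a constrained-deadline task when the deadlines of the higher priority tasks are unrestricted.

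(ii) Under \ftp{} with constrained deadlines, let $\tau_i$ be the first task that can miss a deadline. Then it can do so while each $\tau_j$, $j<i$, changes configuration at most $N_j2^{i-1-j}-1$ times, whatever the numerical parameters. This number is attained. The argument yields an \emph{exact} test that runs in polynomial time for any fixed total number of configurations.

\section{Critical Instant}

We first recall what we need from~\cite{BG}.

\begin{definition}
A \emph{dense scenario} $\sigma$ of a task is an infinite sequence of its configurations, with the first job released at time $0$ and every later job released as early as allowed. A job released at $y$ with separation $T$ has the \emph{frame} $(y,y+T]$. The \emph{request bound function} $\RBF_\sigma(t)$ is the work released in $[0,t)$.
\end{definition}

A scenario that repeats one configuration $(C,D,T)$ has $\RBF_\sigma(t)=\lceil t/T\rceil C$. Now take any jobs of one task released at or after a time $x$. Shifting them to the left gives a dense scenario $\sigma$ such that their work released in $[x,x+t)$ is at most $\RBF_\sigma(t)$, for all $t$. We call this \emph{compacting} the jobs. A time $x$ is an \emph{idle instant} for a set of jobs if all its jobs released strictly before $x$ are complete at $x$.

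\begin{property}[After \cite{BG}; see also \cite{SY}]\label{prop:crit}
Under \ftp{} at speed $s$, a task $\tau_i$ with constrained deadlines always meets them if and only if, for every $k$ and all dense scenarios $\sigma_1,\dots,\sigma_{i-1}$, some $t\in(0,D_i^k]$ satisfies
\[
C_i^k+\sum_{j<i}\RBF_{\sigma_j}(t)\le st .
\]
\end{property}

\begin{proof}
For necessity, release a job of configuration $k$ at time $0$ and let $t$ be its completion time. For sufficiency, consider the first job of $\tau_i$ to miss its deadline, released at $r$. Its predecessors are complete at $r$. Let $x\le r$ be the last idle instant for the higher priority jobs, and compact those released from $x$ on. By the inequality, they leave a capacity of at least $C_i^k$ unused in $[x,x+t]$. None of it lies before $r$, so the job completes by $x+t\le r+D_i^k$, a contradiction.
\end{proof}

\section{Speedup Factor}

We use the constants
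\[
b\equals\frac{\sqrt7-1}{2},\qquad a\equals b-\frac12,\qquad z\equals b+\frac12,\qquad \beta\equals\frac b2,\qquad \lambda\equals\frac{1-b}{2}.
\]
Thus $b\approx0.823$, $a\approx0.323$, $\beta\approx0.411$ and $\lambda\approx0.089$. They satisfy $b^2=\frac32-b$ and $1/s^*=1-\beta=\frac12+\lambda$. We write $x^+$ for $\max\{x,0\}$.

\subsection{Averaging the Request Bound Function}

The \MRBF{} maximizes over the scenarios separately at each instant. We instead average each scenario over time, and compare the result with a single configuration.

Let $\nu$ be the probability measure with density $1$ on $[a,b]$, density $\frac12$ on $[b,1]$, and an atom of mass $\beta$ at $1$. Its mean is
\begin{equation}\label{eq:mean}
\int t\,d\nu=\frac{b^2-a^2}{2}+\frac{1-b^2}{4}+\beta=\frac{5b-1}{4}=\frac{z}{s^*}.
\end{equation}
A job of requirement $C$ released at $x\in[0,1)$ contributes $C\theta(x)$ to $\int\RBF_\sigma\,d\nu$, where
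\[
\theta(x)\equals\nu\big((x,1]\big)=
\begin{cases}
1&\text{if }0\le x\le a,\\
z-x&\text{if }a\le x\le b,\\
(1+b-x)/2&\text{if }b\le x<1.
\end{cases}
\]
Let $\Phi(x)\equals x-\frac12(x-b)^+$. On $[0,1)$ we have
\begin{equation}\label{eq:theta}
\Phi(x)+\theta(x)\le z,\qquad \theta(x)\ge\beta,\qquad\text{and}\quad\theta(x)\ge2\beta\ \text{ if }x\le\tfrac12 .
\end{equation}
The increase of $\Phi$ pays for every frame of length at most $\frac12$. Longer frames need the correction $e(T)\equals\min\{\frac12(T-\frac12)^+,\lambda\}$.

\begin{property}\label{prop:frame}
If $0\le x<y<1$ and $T=y-x$, then $T\theta(x)\le\Phi(y)-\Phi(x)+e(T)$.
\end{property}

\begin{proof}
If $y\le b$, then $\Phi(y)-\Phi(x)=T$ and $\theta(x)\le1$. If $x\ge b$, then $\Phi(y)-\Phi(x)=T/2$ and $\theta(x)\le\frac12$. Otherwise let $p=(x-a)^+$, so that $0\le p<\frac12$ and
\[
T\theta(x)-\big(\Phi(y)-\Phi(x)\big)=\frac{y-b}{2}-Tp .
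\]
This is at most $\lambda$. Since $y-b\le p+T-\frac12$, it is also at most $(T-\frac12)(\frac12-p)\le\frac12(T-\frac12)^+$.
\end{proof}

Define the \emph{weight} of a task as $w\equals\max_k C^k/\min\{T^k,1\}$, and let $m\equals\beta/s^*=\beta-\beta^2$. In the next property it is essential that the configuration does not depend on $t$.

\begin{property}\label{prop:key}
For every dense scenario $\sigma$ of a task of weight $w$, the task has a configuration $(C,D,T)$ such that, for all $t\in(0,1]$,
\begin{equation}\label{eq:key}
\int\RBF_\sigma\,d\nu-m\big(\RBF_\sigma(1)-\RBF_\sigma(t)\big)\le(z-\beta)\,w+\beta\left\lceil\frac tT\right\rceil C .
\end{equation}
\end{property}

\begin{proof}
Scale the requirements so that $w=1$, and write $V=\int\RBF_\sigma\,d\nu$. Let $d$ be the last release time before $1$, and let $c\le1$ be the requirement of the job released at $d$. The frames of the earlier jobs partition $(0,d]$. They are shorter than $1$, so each earlier job requires at most the length of its frame. At most one of these frames is longer than $\frac12$.

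Suppose that none is. Summing Property~\ref{prop:frame} over the frames and using~\eqref{eq:theta}, we get
\[
V\le\Phi(d)+c\,\theta(d)\le z-(1-c)\theta(d)\le z-\beta+\beta c .
\]
So~\eqref{eq:key} holds for the configuration of the job released at $d$.

Otherwise, choose the configuration $(C,D,T)$ of the earlier job with $T>\frac12$. Then $C\le T\le d$. This job is released before $\frac12$, where $\theta\ge2\beta$, so the same summation gives
\[
V\le z-\beta+\beta c+e(T)-2\beta(T-C).
\]
If $t>T$, we use $c\le1$ and $e(T)\le\frac14(2T-1)\le\beta(2T-1)$. They give $V\le z-\beta+2\beta C$, which implies~\eqref{eq:key}.

If $t\le T$, then $t\le d$, and hence $\RBF_\sigma(1)-\RBF_\sigma(t)\ge c$. Moreover $T-\beta=(T-\frac12)+\lambda\ge3e(T)$ and $\beta>\frac13$, so $\beta^2+e(T)\le\beta T$. The left side of~\eqref{eq:key} is therefore at most
\[
z-\beta+\beta^2c+e(T)-2\beta(T-C)\le z-\beta+\beta T-2\beta(T-C)\le z-\beta+\beta C. \qedhere
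\]
\end{proof}

\subsection{Bounding the Busy Period}

The next theorem involves neither priorities nor deadlines. It says that no busy period at speed $s^*$ is longer than the longest busy period of a projection at speed $1$.

\begin{theorem}\label{thm:busy}
Let $L>0$. Assume that for every projection $(k_1,\dots,k_M)$ some $t\in(0,L]$ satisfies $\sum_j\lceil t/T_j^{k_j}\rceil C_j^{k_j}\le t$. Then for all dense scenarios $\sigma_1,\dots,\sigma_M$, some $t\in(0,L]$ satisfies $\sum_j\RBF_{\sigma_j}(t)\le s^*t$.
\end{theorem}

\begin{proof}
Scale all parameters so that $L=1$. We apply the assumption to two projections.

The first keeps, for each $\tau_j$, a configuration attaining its weight $w_j$. For $0<t\le1$ we have $\lceil t/T\rceil\ge t/\min\{T,1\}$, so the assumption gives $\sum_jw_j\le1$.

The second keeps the configurations that Property~\ref{prop:key} assigns to the $\sigma_j$. Let $t_0$ be the instant that the assumption provides for it. Obtain $\nu'$ from $\nu$ by moving a mass $m$ from $1$ to $t_0$. Since $m\le\beta$, this is a probability measure on $(0,1]$. Summing~\eqref{eq:key} over the tasks at $t=t_0$ and using~\eqref{eq:mean},
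\[
\int\sum_j\RBF_{\sigma_j}\,d\nu'\le z-\beta+\beta t_0=s^*\Big(\frac z{s^*}-m(1-t_0)\Big)=\int s^*t\,d\nu' .
\]
Hence $\sum_j\RBF_{\sigma_j}(t)>s^*t$ cannot hold on all of $(0,1]$.
\end{proof}

\subsection{Schedulability}

\begin{theorem}\label{thm:ftp}
Under \ftp, let $\tau_i$ have constrained deadlines. If $\tau_i$ meets its deadlines in every projection at speed $1$, then it meets them under arbitrary configuration changes at speed $s^*$.
\end{theorem}

\begin{proof}
Fix $k$, reduce $\tau_i$ to its configuration $k$, and let $L=D_i^k$. The request bound function of $\tau_i$ equals $C_i^k$ on $(0,L]$. By Property~\ref{prop:crit}, the set $\{\tau_1,\dots,\tau_i\}$ satisfies the assumption of Theorem~\ref{thm:busy}. The conclusion of that theorem is the condition of Property~\ref{prop:crit} at speed $s^*$.
\end{proof}

\begin{theorem}\label{thm:dm}
Let all deadlines be constrained. Assume that every projection is \ftp-schedulable at speed $1$ for some priority order, which may depend on the projection. Then the task set is \dm-schedulable at speed $s^*$, however ties are broken.
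\end{theorem}

\begin{proof}
Consider a job $J$ with release time $r$ and relative deadline $L$. Delete the configurations whose deadline exceeds $L$, and the tasks left with none. A projection of the reduced set is part of an original projection, so it is \ftp-schedulable. Its lowest priority task has $D\le\min\{T,L\}$. Property~\ref{prop:crit}, applied to that task, gives the assumption of Theorem~\ref{thm:busy} for the reduced set.

Let $\mathcal J$ be the set of jobs with relative deadline at most $L$. They have priority over all other jobs. Let $x\le r$ be the last idle instant for $\mathcal J$. By compacting and Theorem~\ref{thm:busy}, there is a $t\in(0,L]$ such that $\mathcal J$ releases at most $s^*t$ units of work in $[x,x+t)$. Hence $\mathcal J$ has an idle instant in $(x,x+t]$. By the choice of $x$, this instant is later than $r$. So $J$ completes by $x+t\le r+L$.
\end{proof}

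\subsection{Tightness}

As in~\cite{ASL,k2q}, our worst case staggers the last releases of many small tasks. The additional difficulty is that every projection must be schedulable. We achieve this by using only powers of two as separations.

\begin{theorem}\label{thm:tight}
For every $s<s^*$ there is a set of identical implicit-deadline tasks, with four configurations each and separations that are powers of two, such that:
\begin{itemize}
\item every projection has utilization $1$ and is rate-monotonic schedulable at speed $1$;
\item at speed $s$, no assignment of distinct priorities to the pairs (task, configuration) schedules the set.
\end{itemize}
\end{theorem}

\begin{proof}
We use $M$ tasks with configurations $(T/M,T,T)$ for $T\in\{\delta,\frac14,\frac12,1\}$, where $\delta$ is a small power of two. Each projection is harmonic and has utilization $1$, so it is rate-monotonic schedulable (take $t=D_i^k$ in Property~\ref{prop:crit}). For such a task, $M\cdot\RBF_\sigma(t)$ is the right end of the frame containing $t$.

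\emph{Limit scenarios.} We first describe the scenarios in the limit $\delta\to0$. For $d\in[a,1)$, a task uses frames of length $\delta$ until a time $x(d)\in[0,a)$, and then the frames listed below. The frame of length $1$ always starts at $d$.
\[
\begin{array}{c|c|l}
d&x(d)&\text{frame lengths}\\\hline
a\le d<1/2&d-1/4&1/4,\ 1\\
1/2\le d<b&d-1/2&1/2,\ 1\\
b\le d<1&d-3/4&1/4,\ 1/2,\ 1
\end{array}
\]
Let $r_d(t)=t$ for $t\le x(d)$. For $x(d)<t\le1$, let $r_d(t)$ be the right end of the listed frame containing $t$. Draw $d$ with density $s^*/2$ on $[a,\frac12)$ and $s^*$ on $[\frac12,1)$; the total mass is $s^*(\lambda+\frac12)=1$. We claim that
\begin{equation}\label{eq:F}
F(t)\equals\mathbb E\,[r_d(t)]\ge s^*t\qquad\text{for all }t\in(0,1].
\end{equation}

For $t\in[a,1]$ we have
\[
r_d(t)=d+\mathbf 1[d<t]-\tfrac12\,\mathbf 1[d\ge t+\tfrac12].
\]
So $F$ is continuous on $[a,1]$, with derivative $s^*/2+s^*/2$ on $(a,\frac12)$ and $s^*$ on $(\frac12,1)$. Also $\mathbb E[d]=s^*(\frac7{16}-\frac{a^2}4)=s^*\beta$, whence $F(1)=1+s^*\beta=s^*$. Thus $F(t)=s^*t$ on $[a,1]$.

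For $t\le a$, only the first listed frame can contain $t$. The middle row contributes $s^*\int_0^t(x+\frac12-t)\,dx=s^*(t-t^2)/2$ to $F(t)-t$. In the two other rows the first frame ends at some $y\in[a,\frac12)$, with total density $3s^*/2$. Therefore $F(t)-s^*t=s^*\big(G(t)-H(t)\big)$, where
\[
G(t)=\frac32\int_a^{1/2}(y-t)\,\mathbf 1[y<t+\tfrac14]\,dy,\qquad H(t)=\frac{t^2}2-\lambda t .
\]
On $(0,2\lambda]$ we have $H\le0\le G$. On $[2\lambda,\frac14]$ we have $0<a-t<0.15$, so $G(t)=\frac34\big(\frac1{16}-(a-t)^2\big)>0.03$, while $H(t)\le H(\frac14)<0.01$. On $[\frac14,a]$, $G$ decreases and $H$ increases, and they agree at $a$ because $F(a)=s^*a$. This proves~\eqref{eq:F}.

\emph{A finite task set.} Fix $\eta>0$ with $(1+\eta)s<s^*$, and let $M=n+\lceil\eta n\rceil+1$. For $1\le j\le n$, let $d_j$ be the quantile of order $(j-1)/n$ of $d$. For fixed $t$, the map $d\mapsto r_d(t)$ takes values in $[0,2]$ and is piecewise affine with a bounded number of pieces. Its variation is thus bounded uniformly in $t$, and so $\frac1n\sum_jr_{d_j}(t)\ge s^*t-O(1/n)$ uniformly in $t$.

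Let $n$ tasks follow the table with the values $d_j$, each $x(d_j)$ being rounded down to a multiple of $\delta$. The rounding advances the listed frames by less than $\delta$, so the $j$-th task requests at least $(r_{d_j}(t)-\delta)/M$ before $t$. Let $\lceil\eta n\rceil$ further tasks start with a frame of length $1$. For large $n$ and small $\delta$, these $M-1$ tasks request before $t$ at least
\[
\frac nM\big(s^*t+\eta-\delta-O(1/n)\big)>st\qquad\text{for all }t\in(0,1].
\]
They keep a processor of speed $s$ busy throughout $[0,1]$.

Given a priority assignment, take the lowest pair. Let its task release that configuration at time $0$, and let the other $M-1$ tasks behave as above. The job receives no service before time $1$ and misses its deadline.
\end{proof}

The construction also shows that $s^*$ cannot be lowered in Theorem~\ref{thm:ftp}: keep only the configuration $(1/M,1,1)$ of $\tau_M$, and let $\tau_1,\dots,\tau_{M-1}$ behave as above. If all deadlines are set to $1$, then all tasks meet their deadlines in every projection, since no busy period is longer than $1$. The higher priority deadlines are then no longer constrained.

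We also obtain an exact utilization bound. Consider implicit-deadline task sets whose separations are all harmonic, and let $U_i^{\max}=\max_kC_i^k/T_i^k$. After rescaling the requirements, Theorem~\ref{thm:dm} shows that rate-monotonic priorities on the configurations meet all deadlines at speed $1$ whenever
\[
\sum_iU_i^{\max}\le\frac1{s^*}=\frac{5-\sqrt7}{4}\approx0.5886 .
\]
By Theorem~\ref{thm:tight}, no larger constant works. Harmonic periods raise the bound for sporadic tasks from $\ln2$ to $1$. For \ncgmf{} tasks they raise it only from $2-\sqrt2\approx0.5858$ to $0.5886$.

\section{Exact Schedulability Test}

We now count the changes that a deadline miss needs. Throughout this section the scheduler is \ftp, the speed is $1$, and all deadlines are constrained. We analyze a configuration $(C,D,T)$ of $\tau_{n+1}$, assuming that $\tau_1,\dots,\tau_n$ meet their deadlines in all scenarios.

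\subsection{Bounding the Number of Changes}

\begin{definition}
Given dense scenarios $\sigma_1,\dots,\sigma_n$, let $I_j(t)$ be the time in $[0,t]$ during which none of $\tau_1,\dots,\tau_j$ executes, with $I_0(t)=t$. The scenarios form a \emph{witness} if $I_n(D)<C$. A \emph{run} of a scenario is a maximal block of consecutive jobs with the same configuration.
\end{definition}

By Property~\ref{prop:crit}, $\tau_{n+1}$ can miss a deadline if and only if one of its configurations has a witness. A scenario with $r$ runs makes $r-1$ changes.

For sporadic tasks, the following recursion underlies the reduced sets of test points of Manabe and Aoyagi~\cite{MA} and of Bini and Buttazzo~\cite{BB}. It remains valid within each scenario.

\begin{property}\label{prop:rec}
Let $\tau_j$, $j\le n$, release a job of configuration $k$ at time $y$, and let $P$ be the total requirement of its earlier jobs. For $y\le t\le y+T_j^k$,
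\[
I_j(t)=\max\big\{I_{j-1}(y)-P,\ I_{j-1}(t)-P-C_j^k\big\}.
\]
\end{property}

\begin{proof}
The earlier jobs meet their constrained deadlines, so they are complete at $y$. Hence $\tau_j$ executes for $P+\min\{C_j^k,\,I_{j-1}(t)-I_{j-1}(y)\}$ time units in $[0,t]$. Subtract this from $I_{j-1}(t)$.
\end{proof}

\begin{theorem}\label{thm:runs}
Let $\tau_1,\dots,\tau_n$ be \ftp-schedulable with constrained deadlines. If there is a witness, then there is one in which each $\sigma_j$ has at most $N_j2^{n-j}$ runs.
\end{theorem}

\begin{proof}
Take a witness and let $Q_n=\{D\}$. For $j=n,\dots,1$ and each $t\in Q_j$, mark one job of $\tau_j$ whose frame has $t$ in its closure. Let $Q_{j-1}$ consist of $Q_j$ and the release times of these jobs. Then $|Q_j|\le2^{n-j}$, so $\tau_j$ has at most $2^{n-j}$ marked jobs.

Cut $\sigma_j$ after each marked job. In each finite piece, sort the unmarked jobs by configuration, putting last those that share the configuration of the marked job. Each piece now has at most $N_j$ runs. After the last marked job, repeat its configuration forever.

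Every marked job keeps its configuration, its release time and its value of $P$. Property~\ref{prop:rec} applies to both the old and the new scenarios. By induction on $j$, the values of $I_j$ on $Q_j$ are unchanged. In particular $I_n(D)$ is unchanged.
\end{proof}

\subsection{Algorithm}

Exact \ftp{} analysis is NP-hard already for sporadic tasks~\cite{EY}, for which the test points of~\cite{MA,BB} give a polynomial test when the number of tasks is fixed. For \ncgmf{} tasks, even one task can have a number of relevant scenarios that is exponential in $D$. The previous proof shows that only the marked jobs matter, together with the number of jobs of each configuration that precede them. We search for these numbers by integer programming, which Davis et al.~\cite{davis} used for a sufficient test. We rely on Kannan's theorem~\cite{kannan}: the feasibility of an integer linear program with $K$ variables can be decided in time $K^{O(K)}$ times a polynomial in its size.

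\begin{theorem}\label{thm:fpt}
Consider $M\ge2$ \ncgmf{} tasks with constrained deadlines, integer parameters written in binary, and a given \ftp{} order. Let $K=\sum_{j<M}N_j2^{M-1-j}$. Schedulability can be decided exactly in time $K^{O(K)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
We treat the tasks in priority order and stop at the first failure. It suffices to decide whether a configuration $(C,D,T)$ of $\tau_{n+1}$ has a witness, knowing that $\tau_1,\dots,\tau_n$ are schedulable.

Index the marked jobs of $\tau_j$ by the binary words $v$ of length $n-j$; several words may denote the same job. For each $v$, we guess the configuration $k_v$ of the job and its rank $\pi_v\in\{1,\dots,2^{n-j}\}$ among the marked jobs of $\tau_j$. There are at most $K^K$ guesses in total. An unknown vector $x_v\in\mathbb N^{N_j}$ counts the earlier jobs of $\tau_j$ in each configuration, so there are at most $K$ integer unknowns. Starting from $t_\emptyset=D$ and $P_\emptyset=0$ for the empty word, define for $|v|=n-j$ the affine expressions
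\[
t_{v0}=\sum_kx_v^kT_j^k,\qquad t_{v1}=t_v,\qquad P_{v0}=P_v+\sum_kx_v^kC_j^k,\qquad P_{v1}=P_{v0}+C_j^{k_v}.
\]
We impose the following constraints.
\begin{enumerate}
\item For $|v|=n-j$: $t_{v0}\le t_v\le t_{v0}+T_j^{k_v}$.
\item For $|v|=|v'|<n$: if $\pi_v=\pi_{v'}$, then $k_v=k_{v'}$ and $x_v=x_{v'}$. If $\pi_v<\pi_{v'}$, then $x_v^k+\mathbf 1[k=k_v]\le x_{v'}^k$ for all $k$.
\item For $|v|=n$: $t_v-P_v\le C-1$.
\end{enumerate}
The second group holds for jobs taken from one scenario. Conversely, when it holds, we obtain a scenario by listing the marked jobs by rank and inserting before each of them the jobs missing from its count. The job $v$ is then released at $t_{v0}$, and the first group says that Property~\ref{prop:rec} applies to it at time $t_v$. Unfolding the recursion gives
\[
I_n(D)=\max_{|v|=n}\,(t_v-P_v).
\]
So the third group says that $I_n(D)<C$. Hence a witness exists if and only if the program is feasible for some guess, and we conclude by Kannan's theorem.
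\end{proof}

\subsection{Tightness}

The bound of Theorem~\ref{thm:runs} can be attained by all tasks at once.

\begin{theorem}\label{thm:runslow}
For all $n\ge1$ and $N\ge2$ there are \ftp-schedulable implicit-deadline tasks $\tau_1,\dots,\tau_n$, with $N$ configurations each, and an implicit-deadline sporadic task $\tau_{n+1}$ with the following property. A witness exists, and in every witness each $\sigma_j$ has at least $N2^{n-j}$ runs.
\end{theorem}

\begin{proof}
Let $q_1<\dots<q_N$ be odd primes with product $q$. Let $p_k=q/q_k$, and let $p=p_1$ be the largest of these numbers. The $p_k$ have no common divisor, so for some $f\ge0$ every integer larger than $f$ is a nonnegative integer combination of them. Choose an integer $\rho\equiv2\pmod q$ with $\rho>\max\{f+p,2^{n+1}\}$, and let
\[
S_j=(1-1/p)^j,\qquad u_j=S_{j-1}/p,\qquad \Gamma_j=\sum_{l=1}^jS_l\rho^l .
\]
For $1\le j\le n$ we have $S_j=S_{j-1}-u_j=(p-1)u_j\ge2^{-n}$. Configuration $k$ of $\tau_j$ has $T_j^k=p_k\rho^j$ and $C_j^k=u_jT_j^k$. The task $\tau_{n+1}$ has
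\[
D=\rho^{n+1},\qquad C=S_nD-\Gamma_n+p^{-n}.
\]
Here $C>0$, since $S_nD\ge2\rho^n\ge\Gamma_n$.

\emph{The first $n$ tasks are schedulable.} Every scenario of $\tau_l$ satisfies $\RBF_{\sigma_l}(t)\le u_l(t+p\rho^l)\le u_lt+\rho^l$. At $t=T_j^k\ge\rho^j$, the left side in Property~\ref{prop:crit} is thus at most $(1-S_j)t+2\rho^{j-1}\le t$.

\emph{The witnesses.} Let $E_j(t)=S_jt-I_j(t)$, so that $E_0=0$. In Property~\ref{prop:rec} we have $P=u_jy$, and the recursion becomes
\[
E_j(t)=\min\big\{S_j(t-y)+E_{j-1}(y),\ u_j(y+T_j^k-t)+E_{j-1}(t)\big\}.
\]
We show by induction that $E_j\le\Gamma_j$. If $t-y<\rho^j$, the first term is below $\Gamma_j$. If $t-y\ge\rho^j$, the second term is at most $u_j(p-1)\rho^j+\Gamma_{j-1}=\Gamma_j$, with equality only if $t-y=\rho^j$ and $k=1$. It also follows that $E_j(t)=\Gamma_j$ if and only if $\tau_j$ releases a job of configuration $1$ at $t-\rho^j$ and $E_{j-1}(t-\rho^j)=E_{j-1}(t)=\Gamma_{j-1}$.

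All release times are integers, so $E_n(D)$ and $\Gamma_n$ are multiples of $p^{-n}$. Hence $I_n(D)<C$ if and only if $E_n(D)=\Gamma_n$. The scenarios therefore form a witness exactly when each $\tau_j$ releases a job of configuration $1$ at each of the $2^{n-j}$ times
\[
\rho^{n+1}-\rho^j-\sum_{l=j+1}^n\varepsilon_l\rho^l,\qquad\varepsilon_l\in\{0,1\}.
\]

\emph{Counting the runs.} Measure time in units of $\rho^j$, and let $\Delta_h=\rho^h-\sum_{l=1}^{h-1}\rho^l$ for $h\ge1$. Then $\Delta_h\ge\rho$ and $\Delta_h\equiv2\pmod q$. The first prescribed release is at $\Delta_{n+1-j}-1$, and two consecutive ones differ by some $\Delta_h$. So each prescribed frame is preceded by a gap of length $\Delta_{n+1-j}-1$ or $\Delta_h-p$, which other frames must fill exactly.

These lengths exceed $f$, so a witness exists. For $k\ge2$ they are congruent to $1$ or $2$ modulo the odd prime $q_k$, whereas $q_k$ divides every $p_l$ with $l\ne k$. Hence each gap contains all the configurations $2,\dots,N$, and it is followed by a job of configuration $1$. This gives at least $N2^{n-j}$ runs.
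\end{proof}

\section{Open Questions and Conclusion}

For constrained deadlines, we have determined the speed that configuration changes cost when priorities are attached to configurations. We have also determined how many changes the first unschedulable task needs under \ftp, and derived an exact test. Several questions remain.

\begin{itemize}
\item Suppose that \emph{all} deadlines are constrained and that one \ftp{} order schedules every projection. By Theorem~\ref{thm:ftp}, speed $s^*$ suffices for that order. Our matching example does not belong to this class, and the example of the introduction gives only $4/3$. What is the exact factor for this class?
\item Under EDF, changes cost nothing when deadlines are implicit. What do they cost when deadlines are constrained?
\item The running time in Theorem~\ref{thm:fpt} is doubly exponential in $M$. Theorem~\ref{thm:runslow} does not exclude a singly exponential test. Is there one?
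\end{itemize}

\end{document}
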